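# RAW: A Random-Subspace W-Cycle for Zeroth-Order Optimization with Moving Hessian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order method can resolve sharp curvature cheaply in a small subspace, but it makes little progress there. We prove that coupling subspaces of several sizes gives full-space progress at an additive cost for the sharp directions, even when these directions move with the iterate. Let $f$ be a convex $C^2$ function on $\mathbb R^d$ whose Hessian, at every point, has norm at most $L$ and at most $k$ eigenvalues above $\ell$. Nothing is assumed about the eigenvectors. If a minimizer lies within distance $R$ and $\varepsilon\le\ell R^2$, our randomized method **RAW** reaches error $\varepsilon$ with

$$O\Big(\big(d+k^{3/2}d^{1/2}\operatorname{polylog}(dL/\ell)\big)\sqrt{\ell R^2/\varepsilon}\Big)$$

exact function values in expectation. For $k\le d^{1/3}/\operatorname{polylog}(dL/\ell)$, this is the cost of a problem with no outliers, and it is optimal up to a constant when $32\le \ell R^2/\varepsilon\le d^2$. In this range of $k$ we exhibit a class on which RAW uses $O(d)$ values, while deterministic methods need $\Omega(dk)$ values and derivative-based methods need $k$ gradients. We also treat nonconvex losses whose Hessian is a moving positive semidefinite matrix of rank $k$ plus a residual with a fixed envelope. There the effective rank of the envelope replaces $d$ outside logarithms. The optimal complexity for larger $k$ remains open.

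## 1 Introduction

Zeroth-order (ZO) methods fine-tune large models with forward passes alone [2]. Their standard guarantees are governed by the norm or trace of the Hessian [2–5], so a few very large eigenvalues can dominate the bound. Such eigenvalues are easy to handle in a small subspace, where the restricted problem can be solved almost exactly. But a random subspace of dimension $k$ captures only a $k/d$ fraction of the squared gradient, and a solve there takes about $k^2$ values. Repeating these solves costs about $dk$ values per unit of full-space progress.

Ouyang et al. [1] put this tension at the center of their method ENGINE. Borrowing from variational multiscale theory [11], they alternate between a coarse and a fine space. They stress that the operator in optimization is *endogenous*: the Hessian changes with the iterate, so stored curvature becomes stale. Their convergence analysis concerns coarse updates and assumes a correction of controlled accuracy. It does not count the queries needed to obtain one. We therefore ask: **with every function value counted, can coarse solves remove large, moving curvature without multiplying the full-space cost?**

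We show that they can. RAW (**RA**ndom-subspace **W**-cycle) solves a proximal problem in a random subspace and then measures one fine gradient at the resulting point. It applies the same procedure recursively to the subspace problem. Levels that are visited often have small dimension, and only the smallest level pays for the outliers. No Hessian information is stored, so none needs refreshing.

**Table 1.** Function values for convex problems at constant $\ell R^2/\varepsilon$, ignoring logarithms. The lower bounds hold for $k\lesssim(d/\log d)^{1/3}$ and polynomially large $L/\ell$.

| Method | Values |
|---|---|
| Accelerated random search [3] | $d\sqrt{L/\ell}$ |
| Full-space cutting planes [6, 7] | $d^2$ |
| Any method using only full gradients, at $d$ values each | $\Omega(dk)$ |
| Any deterministic method | $\Omega(dk)$ |
| **RAW** | $d+k^{3/2}d^{1/2}$ |

The paper makes three contributions.

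- **An additive complexity bound.** Under a pointwise condition on the Hessian eigenvalues of a convex function, nearly $d^{1/3}$ outliers of polynomial size change the query complexity by at most a constant factor at moderate accuracy (Theorem 3.5 and Corollary 4.1).
- **A nonconvex guarantee.** If the residual curvature has a fixed envelope, the trace in the usual ZO rate can be replaced by the trace of that envelope, plus terms depending on $k$. The size of the outliers and the ambient dimension enter only through logarithms (Theorem 3.6).
- **Separations.** Deterministic methods and methods that use only full derivatives both lose a factor of order $k$ (Theorem 4.2).

## 2 Preliminaries & Problem Setup

### 2.1 Zeroth-Order Setting & Notation

**Notation.** Norms are Euclidean or operator norms, and logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ are absolute. A Gaussian matrix has independent $N(0,1)$ entries. A query returns one exact function value, and only queries are counted.

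**Definition 2.1 (two-scale function).** Let $k\ge1$, $B\succeq0$ and $\|B\|\le\ell\le L$, with $\ell>0$. A $C^2$ function $f:\mathbb R^n\to\mathbb R$ is *$(k,B,L)$-two-scale* if, for every $x$,

$$-B\preceq\nabla^2f(x)\preceq LI\quad\text{and}\quad\nabla^2f(x)-B\text{ has at most }k\text{ positive eigenvalues}.$$

For convex $f$ and $B=\ell I$, this says that the Hessian has norm at most $L$ and at most $k$ eigenvalues above $\ell$. The algorithms know $k,\ell,L$ and a bound on $\operatorname{tr}B$. They do not know $B$.

**Gauss–Newton curvature.** Let $f=h\circ\Phi$, where $\Phi:\mathbb R^d\to\mathbb R^k$ lists the outputs of a model on a training set and $h$ is a convex loss. Then

$$\nabla^2f=D\Phi^\top\,\nabla^2h\;D\Phi+\sum_{i=1}^k\partial_ih\,\nabla^2\Phi_i .$$

The first term is positive semidefinite of rank at most $k$, and its range moves with $x$. If the second term lies between $-B$ and $B$ and $\nabla^2f\preceq LI$, then $f$ is two-scale. We observe only $f$, never $\Phi$.

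**Finite differences.** A *$\sigma$-gradient* at $x$ is a vector within distance $\sigma$ of $\nabla f(x)$. Forward differences with step $2\sigma/(L\sqrt n)$ produce one from $n+1$ values, for any $\sigma>0$.

### 2.2 Coarse Problems

Given a base point $y$, a matrix $V\in\mathbb R^{n\times m}$ and $\lambda>0$, the *coarse problem* is

$$G(c)=\lambda^{-1}f(y+Vc)+\|c\|^2,\qquad c\in\mathbb R^m. \tag{1}$$

One value of $G$ costs one value of $f$. Fix $K\ge3$ and put $m_0=\lceil32k\log K\rceil$. Let $\mathcal G_n$ be the class of $C^2$ functions on $\mathbb R^n$ whose Hessians lie between $I$ and $KI$ and have at most $k$ eigenvalues above $3$.

**Lemma 2.2 (inheritance).** *If $f$ is $(k,B,L)$-two-scale, $\|B^{1/2}V\|^2\le\lambda$ and $2+L\|V\|^2/\lambda\le K$, then $G\in\mathcal G_m$.* Proof in Appendix B.1.

Call $c$ *accurate* for $G$ if $\|\nabla G(c)\|\le\|c\|/2$. A *solver of cost $T$ in dimension $n$* takes any $G\in\mathcal G_n$ and any $\theta>0$, and uses at most $T$ values in expectation. Whenever $\|\nabla G(0)\|\ge\theta$, it must almost surely return an accurate point. The threshold $\theta$ only serves to set finite-difference steps, and $T$ may not depend on it.

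## 3 Method

Section 3.1 shows that a random coarse space controls the fine gradient. Section 3.2 turns this into a correction step, Section 3.3 couples the levels, and Section 3.4 states the resulting bounds.

### 3.1 Moving Curvature: Why Linear Sketching Is Not Enough

For a fixed vector $p$ and Gaussian $V$, we have $\|V^\top p\|\approx\sqrt m\|p\|$. We need such a bound for $p=\nabla f(y+Vc)$, where $c$ has been chosen to make $V^\top p$ small. Both $p$ and the outlier eigenvectors now depend on $V$, so a linear subspace embedding does not apply. The following nonlinear statement takes its place. Put $C_1=2\cdot10^8$.

**Proposition 3.1 (uniform gradient control).** *Let $f$ be $(k,B,L)$-two-scale on $\mathbb R^n$ and fix $y$. Suppose that*

$$m_0\le m\le n,\qquad\lambda\ge16\max\{\operatorname{tr}B,\ m\|B\|\},\qquad2+16nL/\lambda\le K.$$

*For Gaussian $V\in\mathbb R^{n\times m}$, the following hold together with probability at least $1-e^{-m/8}$:*

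*(a) $G\in\mathcal G_m$;*

*(b) $\|\nabla f(y)\|\le2\lambda\|\nabla G(0)\|/\sqrt m$;*

*(c) every accurate $c$ satisfies $\|\nabla f(y+Vc)\|\le C_1\lambda\|c\|/\sqrt m$.*

Proof in Appendix B.2.

The proof compares volumes under a gradient map. The outliers enter only through its Jacobian determinant, which does not depend on their directions. Part (c) covers all accurate points, so constant relative accuracy will suffice at every level of the recursion.

### 3.2 Coarse Solve and Fine Correction

Let $F$ be convex and $(k,\ell I,L)$-two-scale on $\mathbb R^n$. Set $\lambda=16n\ell$ and $M=2C_1^2\lambda/m$.

> **Algorithm 1.** $\mathrm{Correct}(F,y,\sigma)$
> 1. Compute a $\sigma$-gradient $g$ at $y$. If $\|g\|\le2\sigma$, return $(y,g)$.
> 2. Draw a Gaussian $V\in\mathbb R^{n\times m}$. If $\|V\|^2>16n$, repeat this line.
> 3. Run a solver on the coarse problem (1) for $F$, with $\theta=\sigma/\lambda$. From its output $c$, form $z=y+Vc$.
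> 4. Compute a $\sigma'$-gradient $g$ at $z$, where $0<\sigma'\le\sigma$ and $\sigma'\|y-z\|\le2\sigma^2/M$.
> 5. If $\langle g,y-z\rangle\ge(\|g\|^2-4\sigma^2)/M$, return $(z,g)$. Otherwise go to line 2.

**Lemma 3.2 (correction step).** *Suppose $2+L/\ell\le K$, $m_0\le m\le n$, and the solver in dimension $m$ has cost $T(m)$. Then Algorithm 1 uses at most $2T(m)+3(n+1)$ values in expectation, and its output satisfies*

$$\|g-\nabla F(z)\|\le\sigma,\qquad\langle g,y-z\rangle\ge\frac{\|g\|^2-4\sigma^2}{M}. \tag{2}$$

Proof in Appendix C.1.

Inequality (2) is what an accelerated proximal method needs. The effective smoothness $M$ is of order $\ell n/m$ and does not involve $L$. The lemma applies equally to each linear tilt $F-\langle b,\cdot\rangle$, which has the same Hessian.

### 3.3 RAW: W-Cycle Coupling

Each level runs two sweeps of $N$ correction steps. Let $A_t=t^2/(4M)$ and $a_t=A_t-A_{t-1}$.

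**Value sweep.** Start from $v_0=z_0$. For $t=1,\dots,N$, set

$$y_t=\frac{A_{t-1}z_{t-1}+a_tv_{t-1}}{A_t},\qquad(z_t,g_t)=\mathrm{Correct}(F,y_t,\sigma),\qquad v_t=v_{t-1}-a_tg_t. \tag{3}$$

**Gradient sweep.** Reverse the weights by putting $\omega_t=1/A_{N+1-t}$ and $\beta_t=a_{N+1-t}$. Start from $z_0$ and $s_0=0$. For $t=1,\dots,N$, set

$$
\begin{aligned}
b_t&=\omega_t^{-1}\sum_{1\le j<t}(\omega_{j+1}-\omega_j)g_j,\qquad y_t=z_{t-1}-\beta_ts_{t-1},\\
(z_t,\ g_t-b_t)&=\mathrm{Correct}(F-\langle b_t,\cdot\rangle,\ y_t,\ \sigma),\qquad s_t=s_{t-1}+\beta_t\omega_t(g_t-b_t).
\end{aligned}\tag{4}
$$

**Lemma 3.3 (two sweeps).** *Let $F$ be $1$-strongly convex, let $M\ge1$, and suppose each correction satisfies (2) for the function it is called on. The value sweep satisfies, for every $x$,*

$$F(z_N)-F(x)\le\frac{2M\|x-z_0\|^2}{N^2}+5N\sigma^2. \tag{5}$$

*The gradient sweep satisfies*

$$\|g_N\|^2\le\frac{8M\,(F(z_0)-\min F)}{N^2}+40NM\sigma^2. \tag{6}$$

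Proof in Appendix C.2.

**Level schedule.** For $n>m_0$, the dimensions decrease doubly exponentially:

$$n_j=\max\{m_0,\lceil n\gamma^{-e_j}\rceil\},\qquad e_j=2^j+3j-1. \tag{7}$$

Here $\gamma\ge2$ is the absolute constant in (12), and the last level $J$ is the first with $n_J=m_0$. For $n\le m_0$ we use the single level $n_0=n$, with $J=0$.

> **Algorithm 2.** $\mathrm{RAW}_j(G,\theta)$ for $G\in\mathcal G_{n_j}$
> 1. If $j=J$, return the output of the cutting-plane solver in Appendix C.3.
> 2. Let $\mathrm{Correct}$ use $\ell=3$, $L=K$, $m=n_{j+1}$ and the solver $\mathrm{RAW}_{j+1}$.
> 3. Set $N=\lceil5\sqrt M\rceil$ and $\sigma=\theta/(60K\sqrt{NM})$.
> 4. Run the value sweep on $G$ from $0$.
> 5. Run the gradient sweep from the resulting point, and return its last point.

**Proposition 3.4 (cost of one cycle).** *For every $n$, $\mathrm{RAW}_0$ is a solver in dimension $n$ of cost*

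$$O\big(n+k^{3/2}n^{1/2}\log^C(nK)\big).$$

Proof in Appendix C.3.

### 3.4 Query Complexity and Convergence Analysis

Let $1\le k\le d$. Each theorem below uses RAW inside an outer loop.

**Theorem 3.5 (convex losses).** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $(k,\ell I,L)$-two-scale, with a minimizer within a known distance $R$ of $x_0$. Put*

$$\Lambda=\log(3dL/\ell),\qquad W=d+k^{3/2}d^{1/2}\Lambda^C.$$

*For $0<\varepsilon\le\ell R^2$, a randomized algorithm almost surely returns $x$ with $f(x)-\min f\le\varepsilon$, using*

$$O\big(W\sqrt{\ell R^2/\varepsilon}\big)$$

*values in expectation. If $f$ is also $\mu$-strongly convex with known $\mu\le\ell$, then $O\big(W\sqrt{\ell/\mu}\,\log(2+\mu R^2/\varepsilon)\big)$ expected values suffice.* Proof in Appendix C.4.

**Theorem 3.6 (nonconvex losses).** *Let $f:\mathbb R^d\to\mathbb R$ be $(k,B,L)$-two-scale, with $\|B\|\le\ell$ and $\operatorname{tr}B\le\tau\le d\ell$. Suppose $f(x_0)-\inf f\le\Delta$ for a known $\Delta$, and $0<\varepsilon\le\sqrt{\ell\Delta}$. Put $\Lambda'=\log(3dL\Delta/\varepsilon^2)$. A randomized algorithm returns $x$ with $\|\nabla f(x)\|\le\varepsilon$, with probability at least $3/4$, using*

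$$O\Big(\big(\tau+(k^{3/2}\sqrt{\ell\tau}+k^2\ell)\,\Lambda'^{\,C}\big)\frac{\Delta}{\varepsilon^2}\Big)$$

*values.* Proof in Appendix C.5.

When the effective rank $\tau/\ell$ is at least $k^3\Lambda'^{\,2C}$, this bound is $O(\tau\Delta/\varepsilon^2)$. For the example of Section 2.1, that is the usual trace bound for two-point descent with the whole Gauss–Newton term removed from the trace.

## 4 Lower Bounds

### 4.1 Optimality

Dorn et al. [8, Theorem 2.1] prove the following for $0<\varepsilon\le\ell R^2/32$. Suppose an algorithm with a fixed budget of exact values reaches error $\varepsilon$, with probability at least $2/3$, on every convex quadratic on $\mathbb R^d$ with Hessian at most $\ell I$ and a minimizer of norm at most $R$. Then its budget is at least $d\min\{d,\sqrt{\ell R^2/\varepsilon}\}/4096$.

These quadratics belong to the class of Theorem 3.5. By Markov's inequality, stopping our algorithm at three times its expected-cost bound gives success probability at least $2/3$. This proves the next statement.

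**Corollary 4.1.** *If $k\le d^{1/3}\Lambda^{-C}$ and $32\le\ell R^2/\varepsilon\le d^2$, the randomized query complexity of the convex class in Theorem 3.5 is $\Theta\big(d\sqrt{\ell R^2/\varepsilon}\big)$.*

### 4.2 Which Ingredients Are Necessary?

RAW is randomized, and it measures most of its gradients only along subspaces. Neither feature can be dropped. Let $\mathcal H$ consist of the $C^2$ functions on $\mathbb R^d$ whose Hessians lie between $I$ and $d^2I$ and have at most $k$ eigenvalues above $2$, and whose minimizer has norm at most $2$.

**Theorem 4.2 (separations).** *Let $d$ be sufficiently large, $k\ge2$ and $k^3\le d/(14400\log d)$. To reach error $1/4$ on every function in $\mathcal H$:*

*(a) a deterministic algorithm needs more than $(k-1)\lfloor d/4\rfloor$ values;*

*(b) a randomized algorithm with success probability $2/3$ needs at least $k$ calls to an oracle returning the value, gradient and Hessian.*

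Proof in Appendix D.

For $k\le d^{1/3}/\operatorname{polylog}d$, Theorem 3.5 solves the same task with $O(d)$ values, the price of a constant number of finite-difference gradients.

## 5 Conclusions

With exact function values, coupling coarse and fine spaces has a provable benefit that survives arbitrary motion of the sharp directions. For convex two-scale functions, each accelerated outer step costs $O(d)$ values plus a term of order $k^{3/2}d^{1/2}$, up to logarithms. The outliers are therefore free until their number approaches $d^{1/3}$. Appendix E lists what remains open.

## Appendix A Related Work

**Zeroth-order optimization and Hessian spectra.** Several analyses replace the dimension by the Hessian trace or another power sum of its eigenvalues [2, 4, 5]. These quantities grow polynomially with the largest eigenvalue. Cutting-plane methods [6, 7] avoid that dependence at a cost quadratic in $d$. The bound of Theorem 3.5 is polylogarithmic in the largest eigenvalue and linear in $d$.

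**Random subspaces.** Random embeddings handle functions that vary only along a fixed subspace [12, 13]. Subspace Newton methods [14] estimate the restricted Hessian at quadratic cost per step. Derivative-free Gauss–Newton methods [15] exploit composite structure, but they observe the whole residual vector. The closest analogue of our additive bound is the multilevel sketched preconditioner of Dereziński, Musco and Yang [16], which concerns running time for an explicit linear system with few outliers.

**Multilevel methods and acceleration.** The question and the emphasis on a moving operator come from [1]. Running an accelerated iteration on each level is the idea of algebraic multilevel preconditioning [17]. The value sweep is a fixed-step version of the Monteiro–Svaiter scheme [18]. The gradient sweep adapts the reversed weights of [19, 20], with tilts to accommodate steps that are not along the gradient. Concatenating a value method with a gradient-norm method is also standard. The proof of Proposition 3.1 combines a Kac–Rice-type volume count with the ghost-sample device of learning theory.

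**Lower bounds.** Theorem 4.2 uses Nemirovski's chain [21], and part (a) uses the blockwise delayed choice of directions of Wu et al. [10]. Our offsets grow with $\|x\|$, which permits unbounded queries while keeping the bulk curvature constant. Zhang et al. [9] show that minimizing a maximum of $k$ linear functions on the unit ball, to accuracy of order $k^{-1/2}$, takes $\Omega(dk/\log k)$ values even with randomization. Thus true kinks do have a multiplicative cost, in contrast to the finite curvature studied here.

## Appendix B Structural Derivations and Proofs

### B.1 Proof of Lemma 2.2 (inheritance)

Write $H=\nabla^2f(y+Vc)$, so that $\nabla^2G=2I+V^\top HV/\lambda$. The bounds $-B\preceq H\preceq LI$ give $I\preceq\nabla^2G\preceq KI$.

If $V^\top(H-B)V$ is positive definite on a subspace $E$, then $V$ is injective on $E$ and $H-B$ is positive definite on $VE$. Hence $\dim E\le k$. Weyl's inequality now bounds the $(k+1)$-st largest eigenvalue of $\nabla^2G$ by $2+\|V^\top BV\|/\lambda\le3$. ∎

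### B.2 Proof of Proposition 3.1 (uniform gradient control)

We use the standard Gaussian bounds [22, Section 10]

$$
\begin{aligned}
\Pr\big(\|SV\|>\|S\|_F+(\sqrt m+t)\|S\|\big)&\le e^{-t^2/2},\\
\Pr\big(\|S\xi\|>\|S\|_F+t\|S\|\big)&\le e^{-t^2/2},
\end{aligned}\tag{8}
$$

for a fixed matrix $S$ and $\xi\sim N(0,I_n)$. Note that $m\ge32$ and $K^k\le e^m$. Put $\delta=10^{-8}$, so $C_1=2/\delta$.

*Step 1. Reduce to one shell.* Let $\mathcal E$ be the event that $\|B^{1/2}V\|^2\le\lambda$ and $\|V\|^2\le16n$. By (8) with $t=2\sqrt m$, it fails with probability at most $2e^{-2m}$. On $\mathcal E$, Lemma 2.2 gives (a).

Put $r=\sqrt m\|\nabla f(y)\|/\lambda$. Since $\nabla G(0)=V^\top\nabla f(y)/\lambda$, the chi-square tail bounds give

$$r/2\le\|\nabla G(0)\|\le2r$$

except with probability $2e^{-m/4}$. This implies (b).

Work on both events. We have $\|c\|\le\|\nabla G(c)-\nabla G(0)\|\le K\|c\|$ for every $c$. For accurate $c$ this gives $\|c\|/2\le\|\nabla G(0)\|\le2K\|c\|$, and hence

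$$r/(4K)\le\|c\|\le4r.$$

If $r=0$, claim (c) is trivial. Otherwise all accurate points lie in at most $\log_2K+5\le e^m$ deterministic shells $\rho\le\|c\|\le2\rho$.

Fix one shell and replace $f$ by $x\mapsto f(y+\rho x)/(\lambda\rho^2)$, which divides $B$ and $L$ by $\lambda$. We may thus assume $y=0$ and $\lambda=\rho=1$. Let $\mathcal B$ be the event that $\mathcal E$ holds and that some $c_0$, with $p_0=\nabla f(Vc_0)$, satisfies

$$1\le\|c_0\|\le2,\qquad\|V^\top p_0\|\le5,\qquad\|p_0\|\ge\frac{2}{\delta\sqrt m}.$$

This is a closed set of matrices $V$. On $\mathcal E$, any accurate point in the shell that violates (c) is such a $c_0$. It therefore suffices to prove $\Pr(\mathcal B)\le e^{-2m}$, because

$$2e^{-2m}+2e^{-m/4}+e^{-m}\le e^{-m/8}.$$

*Step 2. Add an independent column.* Draw $\xi\sim N(0,I_n)$ independently of $V$ and set $U=[V,\ \delta\xi]$. For $w=(c,t)\in\mathbb R^{m+1}$, define

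$$p(w)=\nabla f(Uw),\qquad\Psi(w)=U^\top p(w)+2w.$$

The map $\Psi$ is the gradient of $f(Uw)+\|w\|^2$.

Fix $V\in\mathcal B$ and a witness $c_0$, and consider the conditions

$$|\langle\xi,p_0\rangle|\ge\sqrt m\|p_0\|,\qquad\|B^{1/2}\xi\|\le1,\qquad\|\xi\|^2\le16n. \tag{9}$$

The first has probability at least $\sqrt{2/\pi}\,e^{-(\sqrt m+1)^2/2}\ge2e^{-m}$. By (8), each of the others fails with probability at most $e^{-9m/2}$. Thus (9) holds with probability at least $e^{-m}$.

Under (9), we have $\|B^{1/2}U\|^2\le3/2$ and $\|U\|^2\le32n$. The argument of B.1 shows that all eigenvalues of $D\Psi(w)$ lie in $[1/2,2K]$, and at most $k$ exceed $4$. Consequently $\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^{m+1}$ with $2$-Lipschitz inverse, and

$$\det D\Psi(w)\le4^{m+1}K^k\quad\text{for every }w.$$

*Step 3. Turn one bad point into a set of large volume.* Define

$$\Omega=\{w=(c,t):\ \|c\|\ge1/2,\ |t|\le1/2,\ \|w\|\le3\}.$$

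Let $\mathcal A(w)$ be the event that $\|V^\top p(w)\|\le6$ and $|\langle\xi,p(w)\rangle|\ge1/\delta$. Let $X$ be the volume of $\{w\in\Omega:\mathcal A(w)\text{ holds}\}$, and let $\nu$ be the volume of the unit ball in $\mathbb R^{m+1}$.

Assume (9) and put $w_0=(c_0,0)$. If $\|\Psi(w)-\Psi(w_0)\|\le1/5$, then $\|w-w_0\|\le2/5$, so $w\in\Omega$. Moreover,

$$\|U^\top(p(w)-p_0)\|\le\tfrac15+2\cdot\tfrac25=1.$$

Since $\|V^\top p_0\|\le5$ and $\delta|\langle\xi,p_0\rangle|\ge2$, the event $\mathcal A(w)$ holds. Changing variables gives $5^{-(m+1)}\nu\le4^{m+1}K^kX$. Averaging over $\xi$ and then over $V$, we obtain

$$\mathbb EX\ge\Pr(\mathcal B)\,e^{-m}\,20^{-(m+1)}K^{-k}\nu. \tag{10}$$

*Step 4. Bound the probability at a fixed point.* Fix $w=(c,t)\in\Omega$, with no conditioning on $V$ or $\xi$. Let $Z=[V,\xi]$, let $a$ be the unit vector along $(c,\delta t)$, and put $\Pi=I-aa^\top$. The vector $p=p(w)$ depends only on $Za$, which is independent of $Z\Pi$. Given $Za$ with $p\ne0$, the direction of $\Pi Z^\top p$ is therefore uniform in the $m$-dimensional space $a^\perp$.

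Let $\mathbf e$ be the last coordinate vector. Since $|\langle a,\mathbf e\rangle|\le\delta$, we have $\|\Pi\mathbf e\|\ge6/7$. On $\mathcal A(w)$, the number $s=\langle\xi,p\rangle$ satisfies

$$\|\Pi Z^\top p-s\Pi\mathbf e\|\le\|V^\top p\|\le6\delta|s|\le7\delta\|s\Pi\mathbf e\|.$$

So the angle between $\Pi Z^\top p$ and the fixed line through $\Pi\mathbf e$ has sine at most $7\delta$. For a uniform direction in $\mathbb R^m$, this sine has density proportional to $u^{m-2}(1-u^2)^{-1/2}$ on $(0,1)$. Substituting $u=7\delta u'$ in its distribution function gives $\Pr(\mathcal A(w))\le(7\delta)^{m-1}$.

*Step 5. Compare the two estimates.* By Fubini's theorem, $\mathbb EX\le3^{m+1}\nu(7\delta)^{m-1}$. Together with (10), $K^k\le e^m$ and $m+1\le2(m-1)$, this yields

$$e^{2m}\Pr(\mathcal B)\le e^{4m}60^{m+1}(7\delta)^{m-1}\le(25200\,e^8\delta)^{m-1}\le1.\qquad∎$$

## Appendix C Theoretical Analysis

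### C.1 Proof of Lemma 3.2 (correction step)

Both exits of Algorithm 1 guarantee (2), so it remains to bound the cost. If line 1 does not return, then $\|\nabla F(y)\|\ge\sigma$. Call each draw of $V$ a trial. Whenever line 3 is reached, $G\in\mathcal G_m$ by Lemma 2.2. Each trial therefore has conditional expected cost at most $T(m)+n+1$.

With probability at least $1/2$, the event constructed in B.2 holds, including $\|V\|^2\le16n$. Then part (b) gives $\|\nabla G(0)\|\ge\sigma/\lambda$, so $c$ is accurate. Write $p=\nabla F(z)$. Since $V^\top p=\lambda(\nabla G(c)-2c)$, part (c) gives

$$\langle p,y-z\rangle=\lambda\langle2c-\nabla G(c),c\rangle\ge\lambda\|c\|^2\ge\frac{m\|p\|^2}{C_1^2\lambda}=\frac{2\|p\|^2}{M}.$$

Now $2\|p\|^2\ge\|g\|^2-2\sigma^2$ and $|\langle g-p,y-z\rangle|\le2\sigma^2/M$, so line 5 accepts. The expected number of trials is at most two. Adding the $n+1$ values of line 1 proves the claim. ∎

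### C.2 Proof of Lemma 3.3 (two sweeps)

The weights satisfy $a_t^2\le A_t/M$. If $g$ is a $\sigma$-gradient at $z$, strong convexity and Young's inequality give

$$F(x)\ge F(z)+\langle g,x-z\rangle-\sigma^2/2\quad\text{for all }x. \tag{11}$$

*Step 1. Analyze the value sweep.* By (2), (11) and $M\ge1$, every $x'$ satisfies

$$F(x')\ge F(z_t)+\langle g_t,x'-y_t\rangle+\|g_t\|^2/M-5\sigma^2.$$

Apply this at $z_{t-1}$ with weight $A_{t-1}$ and at $x$ with weight $a_t$. The definition of $y_t$ gives

$$A_{t-1}F(z_{t-1})+a_tF(x)\ge A_tF(z_t)+a_t\langle g_t,x-v_{t-1}\rangle+a_t^2\|g_t\|^2-5A_t\sigma^2.$$

Hence $E_t=A_t(F(z_t)-F(x))+\frac12\|v_t-x\|^2$ obeys $E_t\le E_{t-1}+5A_t\sigma^2$. Summing and dividing by $A_N$ proves (5).

*Step 2. Express the last gradient.* In the gradient sweep, $g_t$ is a $\sigma$-gradient of $F$ at $z_t$. Put $r_t=\omega_t(g_t-b_t)$ and $r_0=g_0=0$. The definition of $b_t$ gives $r_t-r_{t-1}=\omega_t(g_t-g_{t-1})$. Summation by parts and $A_0=0$ yield

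$$g_N=\sum_{t=1}^NA_{N+1-t}(r_t-r_{t-1})=\sum_{t=1}^N\beta_tr_t=s_N.$$

*Step 3. Sum the convexity inequalities.* For $t\le N$, use (11) with $(x,z)=(z_{t-1},z_t)$ and weight $\omega_t$. For $1\le j<N$, use it with $(x,z)=(z_N,z_j)$ and weight $\omega_{j+1}-\omega_j\ge0$. The function values telescope. Since $z_N-z_j=-\sum_{t>j}(z_{t-1}-z_t)$, the sum is

$$\omega_1\big(F(z_0)-F(z_N)\big)\ge\sum_{t=1}^N\langle r_t,z_{t-1}-z_t\rangle-N\omega_N\sigma^2.$$

By (2) for the tilted function and $\beta_t^2\le1/(M\omega_t)$,

$$
\begin{aligned}
\langle r_t,z_{t-1}-z_t\rangle&\ge\beta_t\langle r_t,s_{t-1}\rangle+\frac{\|r_t\|^2}{M\omega_t}-4\omega_N\sigma^2\\
&\ge\tfrac12\|s_t\|^2-\tfrac12\|s_{t-1}\|^2-4\omega_N\sigma^2.
\end{aligned}
$$

Therefore $\frac12\|g_N\|^2\le\omega_1(F(z_0)-\min F)+5N\omega_N\sigma^2$. Substituting $\omega_1=4M/N^2$ and $\omega_N=4M$ proves (6). ∎

### C.3 Proof of Proposition 3.4 (cost of one cycle)

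Let $G\in\mathcal G_n$ have minimizer $c^*$, and write $R_*=\|c^*\|$. Then $R_*\le\|\nabla G(0)\|\le KR_*$. If $\|\nabla G(c)\|\le R_*/3$, strong convexity gives $\|c\|\ge2R_*/3$, so $c$ is accurate. We assume $\|\nabla G(0)\|\ge\theta$ when proving accuracy. The cost bounds do not use this assumption.

*Step 1. Solve the coarsest problem.* Compute a $(\theta/2)$-gradient $g$ at $0$, and return $0$ if $g=0$. Otherwise set $\bar R=2\|g\|$ and $\rho=\bar R/(15K^2)$. Then $R_*\le\bar R\le3KR_*$ and $\rho\le R_*/(5K)$.

Start with the ball of radius $2\bar R$ about $0$, which contains the ball of radius $\rho$ about $c^*$. At the centroid $c_t$ of the current body, compute a $\rho$-gradient $g_t$ and keep the halfspace $\langle g_t,x-c_t\rangle\le0$. Stop if $g_t=0$ or after $\lceil3n\log(30K^2)\rceil$ cuts. Return the centroid with the smallest value.

By Grünbaum's theorem [23], each cut keeps at most a $1-1/e$ fraction of the volume. After all cuts the body has smaller volume than a ball of radius $\rho$. In either stopping case, some $t$ and some $x$ with $\|x-c^*\|\le\rho$ therefore satisfy $\langle g_t,x-c_t\rangle\ge0$. By (11),

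$$G(c_t)-G(c^*)\le\frac{K\rho^2}2+\frac{\rho^2}2\le\frac{R_*^2}{25K}.$$

Since $\|\nabla G\|^2\le2K(G-\min G)$, the output has gradient norm at most $R_*/3$. This is a solver of cost $O(n^2\log K)$, which proves the proposition for $n\le m_0$.

*Step 2. Pass from one level to the next.* Suppose a solver of cost $T(m)$ is available, with $m_0\le m\le n$. Every $G\in\mathcal G_n$ is $(k,3I,K)$-two-scale, and $2+K/3\le K$. Thus Lemma 3.2 applies with $M=96C_1^2n/m$. Combining (5) and (6) gives

$$\|g_N\|^2\le(4MR_*/N^2)^2+80NM\sigma^2.$$

The output $c$ of Algorithm 2 consequently satisfies

$$\|\nabla G(c)\|\le\frac{4MR_*}{N^2}+10\sqrt{NM}\,\sigma\le\frac{R_*}6+\frac\theta{6K}\le\frac{R_*}3.$$

It is accurate. The two sweeps make $2N=O(\sqrt{n/m})$ corrections, so for an absolute constant $\gamma\ge2$,

$$T(n)\le\gamma\sqrt{n/m}\,\big(T(m)+n\big). \tag{12}$$

*Step 3. Sum over the levels.* Iterating (12) along the schedule (7) gives

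$$T(n)\le\sum_{j<J}\gamma^{j+1}\sqrt{\frac n{n_{j+1}}}\;n_j+\gamma^J\sqrt{\frac n{m_0}}\;T(m_0).$$

For $j<J$, we have $n_j\le2n\gamma^{-e_j}$ and $n_{j+1}\ge n\gamma^{-e_{j+1}}$. The $j$-th summand is thus at most

$$2n\,\gamma^{\,j+1+e_{j+1}/2-e_j}=2n\,\gamma^{\,3-j/2},$$

and the sum is $O(n)$. Since $e_j\ge2^j$ for $j\ge1$, we have $J\le\lceil\log_2\log_2n\rceil$, so $\gamma^J$ is polylogarithmic in $n$. By Step 1, the last term is $O(\gamma^Jm_0^{3/2}n^{1/2}\log K)$. ∎

### C.4 Proof of Theorem 3.5 (convex losses)

Take $K=2+L/\ell$. If $d<m_0$, append variables on which $f$ does not depend, so that the dimension is $n=\max\{d,m_0\}$. Proposition 3.4 and $k\le d$ give $T(n)+n=O(W)$, after enlarging $C$.

Put $\mu_0=\varepsilon/R^2$ and $F(x)=f(x)/\mu_0+\frac12\|x-x_0\|^2$. This function is $1$-strongly convex and $(k,\ell'I,L')$-two-scale, with $\ell'=1+\ell/\mu_0$ and $L'=1+L/\mu_0$. Since $L'/\ell'\le L/\ell$, Lemma 3.2 applies with $m=n$ and

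$$M=32C_1^2\ell'=O(\ell R^2/\varepsilon).$$

Run the value sweep from $x_0$ with $N=\lceil3\sqrt M\rceil$ and $5N\sigma^2=R^2/4$. Applying (5) at a minimizer of $f$ within distance $R$ gives

$$f(z_N)-\min f\le\mu_0R^2\big(\tfrac12+\tfrac29+\tfrac14\big)\le\varepsilon.$$

The expected cost is $O(NW)$.

If $f$ is $\mu$-strongly convex, a run with target error $\mu R^2/8$ costs $O(W\sqrt{\ell/\mu})$ and returns a point within $R/2$ of the minimizer. Restarting with halved radii until the target error is at most $\varepsilon$ proves the second bound. ∎

### C.5 Proof of Theorem 3.6 (nonconvex losses)

*Step 1. Define the outer loop.* Set

$$K=2+\frac{dL}\ell,\qquad N=\Big\lceil\frac{16C_1^2\ell\Delta}{\varepsilon^2}\Big\rceil,\qquad m=m_0+\Big\lceil\frac\tau\ell+8\log(8N)\Big\rceil,$$

together with $\lambda=16m\ell$ and $\theta=\varepsilon\sqrt m/(6\lambda)$. Pad the dimension to $n=\max\{d,m\}$, extending $B$ by zero. The hypotheses of Proposition 3.1 hold. Starting from $y=x_0$, repeat the following at most $N$ times.

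1. Draw a fresh Gaussian $V$, form (1), and compute a $\theta$-gradient of $G$ at $0$. If its norm is at most $2\theta$, output $y$.
2. Compute $c=\mathrm{RAW}_0(G,\theta)$ and $z=y+Vc$. If $C_1\lambda\|c\|/\sqrt m\le\varepsilon$, output $z$. Otherwise replace $y$ by $z$.

*Step 2. Prove correctness on good draws.* Call a draw good if the conclusions of Proposition 3.1 hold. Each $V$ is independent of its base point, so all draws are good with probability at least $1-Ne^{-m/8}\ge7/8$. Suppose they are.

An output in line 1 has $\|\nabla G(0)\|\le3\theta$, and (b) gives $\|\nabla f(y)\|\le\varepsilon$. If line 2 is reached, then $\|\nabla G(0)\|\ge\theta$, so $c$ is accurate. An output there is correct by (c).

If there is no output, strong convexity and accuracy give

$$G(0)\ge G(c)-\langle\nabla G(c),c\rangle+\tfrac12\|c\|^2\ge G(c).$$

Hence

$$f(y)-f(z)\ge\lambda\|c\|^2>\frac{\varepsilon^2}{16C_1^2\ell}.$$

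This cannot happen $N$ times, so the algorithm produces a correct output.

*Step 3. Impose a budget.* The expected number of values used before the first bad draw is at most $Q=N(T(m)+m+1)$. Abort after $8Q$ values. By Markov's inequality, this adds at most $1/8$ to the failure probability. Finally, $m=O(\tau/\ell+k\Lambda')$ and $\log(mK)=O(\Lambda')$. Proposition 3.4 gives the stated bound on $Q$. ∎

## Appendix D Proof of Theorem 4.2

*Step 1. Build the family.* Put $\alpha=4\sqrt{(\log d)/d}$, so that $\alpha k^{3/2}\le1/30$. Let $\zeta_1,\dots,\zeta_k$ be independent, with a fixed smooth even density supported in $[-1/2,1/2]$. For orthonormal $u_1,\dots,u_k$, define

$$\psi_i(x)=\langle u_i,x\rangle+4\alpha(k-i)\sqrt{1+\|x\|^2},\qquad h_j(t)=\mathbb E\max_{i\le j}(t_i+\alpha\zeta_i),$$

$$f_j(x)=\sqrt k\,h_j\big(\psi_1(x),\dots,\psi_j(x)\big)+\tfrac12\|x\|^2,\qquad f=f_k.$$

The function $h_k$ is smooth and convex, and its gradient lies in the probability simplex. Differentiating the density bounds each diagonal entry of its Hessian by $O(1/\alpha)$. We have

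$$\nabla^2f=I+\sqrt k\sum_i\partial_ih_k\,\nabla^2\psi_i+\sqrt k\,D\psi^\top\nabla^2h_k\,D\psi.$$

The second term lies between $0$ and $4\alpha k^{3/2}I\preceq I$. The third is positive semidefinite of rank at most $k$. Its norm is $O(k^{5/2}/\alpha)$, because $\|\nabla\psi_i\|\le2$. The Hessian conditions of $\mathcal H$ therefore hold for large $d$.

At $\bar x=-k^{-1/2}\sum_iu_i$,

$$f(\bar x)\le-1+6\alpha k^{3/2}+\tfrac12\le-\tfrac3{10}.$$

Bounding the maximum below by the average gives $f(x)\ge-\|x\|+\|x\|^2/2$. So the minimizer has norm at most $2$, and $f\in\mathcal H$.

*Step 2. Record three facts.*

(i) If $|\langle u_i,x\rangle|\le\alpha\|x\|$ for all $i\ge j$, then $\psi_j(x)-\psi_i(x)\ge2\alpha$ for all $i>j$. Hence $f=f_j$ in a neighborhood of $x$.

(ii) If $|\langle u_k,x\rangle|\le\alpha\|x\|$, then $f(x)\ge-\alpha\sqrt k\|x\|+\|x\|^2/2\ge-k\alpha^2/2$. Hence $f(x)-\min f>1/4$.

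(iii) If $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, the spherical cap bound gives $\Pr(|\langle u,x\rangle|>\alpha\|x\|)\le2e^{-\alpha^2d/4}=2d^{-4}$ for each fixed $x$.

*Step 3. Prove (a).* Split the queries into $k-1$ blocks of at most $\lfloor d/4\rfloor$ points, and regard the output as block $k$. During block $j$, answer with $f_j$, using the vectors $u_1,\dots,u_{j-1}$ already chosen and the value $0$ for $\langle u_j,x\rangle$.

After the block, choose $u_j$ orthogonal to its points and to $u_1,\dots,u_{j-1}$. This leaves a subspace of dimension at least $d/2$. There are at most $d^2$ earlier queries, so by (iii) we can also ensure $|\langle u_j,x\rangle|\le\alpha\|x\|$ for all of them. By (i), every answer is a value of the final function $f$. By (ii), the output has error greater than $1/4$.

*Step 4. Prove (b).* Choose the orthonormal frame uniformly at random, and fix the seed of an algorithm making $k-1$ calls. Consider the run in which call $t$, at the point $x_t$, is answered using $f_t$. Write $x_k$ for the output. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$.

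By (iii), with probability at least $1-2k^2d^{-4}$ we have $|\langle u_i,x_t\rangle|\le\alpha\|x_t\|$ for all $t\le i\le k$. On this event, (i) shows that the run is also the run on $f$, and (ii) shows that it fails. Averaging over the seed gives a function in $\mathcal H$ on which the success probability is below $2/3$. ∎

## Appendix E Limitations and Future Work

**Larger numbers of outliers.** We do not prove that the term $k^{3/2}d^{1/2}$ is necessary. Applying the bound of [8] to functions of $k$ coordinates gives $\Omega(k^2)$ when $LR^2/\varepsilon\ge\max\{32,k^2\}$. At constant $\ell R^2/\varepsilon$, the largest number of polynomially large outliers that can be handled with $O(d)$ values thus lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms. We also prove no matching lower bound for Theorem 3.6.

**Oracle and computation.** The results use exact values, very small finite-difference steps and global curvature assumptions. They do not cover minibatch noise or low-precision arithmetic. The constants are large, and the cost of computing centroids is not counted.

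**Structured coarse spaces.** Our subspaces are Gaussian, whereas ENGINE uses low-rank factorizations. The theorems establish a benefit of multiscale coupling, but they give no guarantee for ENGINE itself. Extending Proposition 3.1 to low-rank perturbations would be a first step toward one.
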